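# Finding Generalized Condorcet Winners with Optimal Budget: A Quadratic Gain from the Subset Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification among $n$ arms when the learner queries sets of $k$ arms and the stochastic feedback may depend arbitrarily on the chosen set. The best arm leads by at least $\varepsilon$ in every set containing it. For winner feedback, existing guarantees ask for about $n/(k\varepsilon^2)$ queries, and this has been regarded as nearly optimal. We show that the optimal budget for error probability $\delta$ is
$$\Theta\Big(\Big(\frac{n}{k^2\varepsilon^2}+\frac{n}{k\varepsilon}+\frac1{\varepsilon^2}\Big)\ln\frac1\delta\Big),$$
which is smaller by a factor of up to $\sqrt n$. More generally, for every finite symmetric feedback domain, including all positional scoring rules, we give matching lower and upper bounds whose leading constants agree for many arms. We also exhibit a scoring rule for which every instantiation of combinatorial successive elimination loses a factor of order $k$.

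## 1 Introduction

In a pure exploration bandit problem, a learner spends a limited number of queries to find the best of several alternatives, called *arms*. Often a query involves several arms at once: solvers are raced on a problem instance, or a customer picks one product from a display. The performance of an arm may then depend on the other arms in the query. A natural notion of a best arm in this situation is the *generalized Condorcet winner* (GCW), an arm that is best in every query set containing it.

Brandt et al. (2022) treat numerical and preference feedback in one non-stochastic framework and propose the family of *combinatorial successive elimination* (CSE) algorithms. For stochastic feedback with gaps at least $\varepsilon$, their Corollaries 5.1 and 5.2 give a sufficient budget of $n/(k\varepsilon^2)$ up to logarithmic factors. For winner feedback, they take the agreement with the fixed-confidence bounds of Haddenhorst et al. (2021) as an indication of near optimality. They also ask whether it helps to switch the elimination strategy during a run.

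In this paper, we determine how far these guarantees can be improved. The answer depends on the type of feedback. With winner feedback, the winning probabilities in a set sum to one, so only a few arms can have large variance. Separating these few is expensive, but it has to be done only once, at the very end.

**Our contribution.** We associate two constants $\kappa$ and $\eta$ with every feedback domain (Section 2). We prove lower bounds in terms of them, as well as stronger lower bounds for CSE and for non-stochastic feedback (Section 3). A betting algorithm shows that the optimal budget is $\Theta((n/\kappa+1/\eta)\ln(1/\delta))$ for $\delta\le1/(8k)$, and that $n\ln(1/\delta)/\kappa$ is the exact leading term for many arms (Section 4).

For winner feedback we obtain three further results (Section 5).

- The rate in the abstract is attained without knowing $\varepsilon$, by switching the elimination strategy once.
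- For many arms and equal small gaps, one query of size $k$ is worth exactly $\binom k2$ duels.
- Finding the best of up to $(k-1)(k-2)$ arms costs asymptotically the same as deciding a single duel.

All proofs are in the appendix.

**Related Work.** The closest works are Brandt et al. (2022) and Haddenhorst et al. (2021). The latter present their Dvoretzky–Kiefer–Wolfowitz tournament as nearly optimal for fixed confidence. Our results show that the rate $n/(k\varepsilon^2)$, while optimal for fixed $k$, is not nearly optimal uniformly in $k$ in either setting.

In the Plackett–Luce model, fixed-confidence lower bounds of the order of our first two terms are known (Saha and Gopalan, 2020, Theorem 7; see also Haddenhorst et al., 2021, Theorem 5.1). The algorithms of Saha and Gopalan rely on the absence of context effects in that model. We show that this order is attainable under arbitrary context effects. Maiti et al. (2024) and Saad et al. (2026) give instance-dependent bounds for $k=2$, where the dependence on $k$ does not arise.

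Several of our tools are borrowed. Linear betting factors and their duality with Kullback–Leibler projections are standard for bounded means (Honda and Takemura, 2010; Waudby-Smith and Ramdas, 2024). A conserved total score appears in the Winner Stays algorithm for duels (Chen and Frazier, 2017). We also use change of measure (Kaufmann et al., 2016), a schedule in the style of median elimination (Even-Dar et al., 2002), and the find-then-verify scheme of Karnin (2016).

## 2 Problem Formulation

Let $2\le k\le n$, and let $\mathcal Q_{=k}$ be the family of $k$-subsets of $[n]$. A *feedback domain* is a finite set $\mathcal D\subset[0,1]^k$ that is closed under permutations of the coordinates and contains a non-constant vector.

An instance assigns to each $Q\in\mathcal Q_{=k}$ a distribution $\nu_Q$ on $\mathcal D$, whose coordinates we index by the arms of $Q$. Each query of $Q$ returns an independent draw $\mathbf o\sim\nu_Q$. We write $S_{i|Q}=\mathbb E_{\nu_Q}[o_i]$. The distributions of different sets need not be related in any way.

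**Examples.** For *winner feedback*, $\mathcal D$ consists of the unit vectors. For rankings evaluated by a *positional scoring rule*, it consists of the permutations of the score vector. One such rule is *best–worst feedback*, with scores $(1,\frac12,\dots,\frac12,0)$. Rewards in $[0,1]$, possibly dependent within a query, reduce to $\mathcal D=\{0,1\}^k$ by randomized rounding, which preserves the means.

**Best arm.** An instance has *gap $\varepsilon$* if there is an arm $i^*$ with
$$S_{i^*|Q}\ge S_{j|Q}+\varepsilon\qquad\text{for all }Q\ni i^*\text{ and }j\in Q\setminus\{i^*\}.$$

**Goal.** We seek the *optimal budget* $B^*=B^*(\mathcal D,n,\varepsilon,\delta)$. It is the least $B$ for which some randomized algorithm makes at most $B$ queries and returns $i^*$ with probability at least $1-\delta$ on every instance with gap $\varepsilon$.

**Problem characteristics.** The lead of coordinate $j$ in $\mathbf o$ is
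$$d_j(\mathbf o)=o_j-\frac1{k-1}\sum_{i\ne j}o_i,\qquad\text{so that}\qquad\sum_jd_j(\mathbf o)=0.$$
No gap can exceed $M=\max_{\mathbf o,j}d_j(\mathbf o)$, and we assume $0<\varepsilon\le M/2$ throughout. Our first characteristic is
$$\kappa=\max_{0\le\lambda<1/(M-\varepsilon)}\ \min_{\mathbf o\in\mathcal D}\ \sum_{j=1}^k\ln\big(1+\lambda(\varepsilon-d_j(\mathbf o))\big).$$
It measures the total evidence against the queried arms that one query is certain to provide. For a maximizer $\lambda^*$, put
$$\phi_j(\mathbf o)=1+\lambda^*(\varepsilon-d_j(\mathbf o)),\qquad u=\max_{\mathbf o,j}\phi_j(\mathbf o).$$

The second characteristic measures the difficulty of separating two arms. Let $\mathcal H_j$ be the compact convex set of distributions on $\mathcal D$ under which the mean of coordinate $j$ exceeds all other means by at least $\varepsilon$. With the affinity $\rho(P,P')=\sum_{\mathbf o}\sqrt{P(\mathbf o)P'(\mathbf o)}$, define
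$$\eta=-\ln\max_{P\in\mathcal H_1,\,P'\in\mathcal H_2}\rho(P,P').$$

**Lemma 2.1.**

(i) *The maximum defining $\kappa$ is attained. Moreover, $0<\kappa\le k\ln2$, $\;1\le u\le2k$, and $-\frac12\ln(1-\varepsilon^2)\le\eta<\infty$.*

(ii) *Let $v=\max_{\mathbf o\in\mathcal D}\sum_j(o_j-\bar o)^2$, where $\bar o$ is the average coordinate. For fixed $\mathcal D$ and $\varepsilon\to0$, we have $u\to1$ and $\kappa/\varepsilon^2\to(k-1)^2/(2v)$.*

## 3 Lower Bounds

Each of the two characteristics gives a bound that holds for all algorithms.

**Theorem 3.1.** *For every feedback domain and $\delta\in(0,1)$,*
$$\text{(i)}\quad B^*\ge\frac{(n-1)\ln(1/\delta)-\ln(en)}{\kappa},\qquad\qquad\text{(ii)}\quad B^*\ge\frac{\ln(1/(4\delta))}{2\eta}.$$

Successive elimination can need much more. We say that an algorithm is of *CSE type* if its first round has the following form. It picks $\lfloor n/k\rfloor$ disjoint $k$-sets and queries each a fixed number $b\ge1$ of times. It then permanently discards all but the $f\le k-1$ arms with the largest empirical means in each set. Later rounds are arbitrary, so all instantiations of CSE and all ways of switching between them are covered.

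**Theorem 3.2.** *Let $\varepsilon\le1/4$. Consider either best–worst feedback with any $f$, or winner feedback with $f=1$. An algorithm of CSE type that errs with probability at most $\delta$ on all instances with gap $\varepsilon$ has budget*
$$B\ge\frac{n}{16k\varepsilon^2}\ln\frac1{32\delta}.$$

The next result shows that no analysis using only a convergence rate of order $t^{-1/2}$ can improve on $n/(k\varepsilon^2)$. It adapts Theorem 3.1(i) of Brandt et al. (2022) to actual sequences of winners and to algorithms that may err.

**Proposition 3.3.** *Consider deterministic sequences of winners, one per query set. Suppose their relative frequencies after $t$ queries are within $3/\sqrt t$ of limits having gap $\varepsilon$. An algorithm that errs with probability at most $\delta$ on all such instances has budget $B\ge((1-\delta)n-1)/(k\varepsilon^2)$.*

## 4 Algorithms

### 4.1 Generalized Condorcet Winner Identification

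Algorithm 1 places a bet against each arm being the GCW and discards the arm once the bet has earned enough. The bet against $i^*$ is unfavorable in every query set, so the sets may change freely. At the same time, the product of all wealths grows by a factor of at least $e^\kappa$ with every query, whatever is observed.

The final decision uses the following classical result (Birgé, 1984; Le Cam, 1986, Section 16.4).

**Lemma 4.1 (Le Cam, Birgé).** *Let $\mathcal P,\mathcal P'$ be compact convex sets of distributions on a finite set, with $\rho(P,P')\le\rho_0$ for all $P\in\mathcal P$ and $P'\in\mathcal P'$. There is a randomized test between $\mathcal P$ and $\mathcal P'$, based on $t$ i.i.d. draws, that errs with probability at most $\rho_0^t$ under every member of either set.*

> **Algorithm 1: Combinatorial Betting Elimination**
>
> **Input:** gap $\varepsilon$, error levels $\alpha,\beta\in(0,1)$.
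> **Initialization:** $\mathbb A\leftarrow[n]$, and $W_i\leftarrow1$ for all $i$.
>
> 1. While $|\mathbb A|\ge k$: query any $k$-set $Q\subseteq\mathbb A$ once and observe $\mathbf o$. Set $W_i\leftarrow W_i\,\phi_i(\mathbf o)$ for all $i\in Q$. Remove from $\mathbb A$ every arm with $W_i\ge1/\alpha$.
> 2. Choose a $k$-set $Q\supseteq\mathbb A$ and query it $\lceil\ln(k/\beta)/\eta\rceil$ times. For each pair $\{i,j\}\subseteq Q$, test $\mathcal H_i$ against $\mathcal H_j$ on these draws using Lemma 4.1.
>
> **Output:** the arm that wins all its tests, or any arm if there is none.

### 4.2 Theoretical Guarantees

**Theorem 4.2.** *On every instance with gap $\varepsilon$, Algorithm 1 errs with probability at most $\alpha+\beta$. It never makes more than*
$$\frac{n\ln(u/\alpha)}\kappa+\Big\lceil\frac{\ln(k/\beta)}\eta\Big\rceil$$
*queries.*

Together with Theorem 3.1, this determines the optimal budget.

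**Corollary 4.3.**

(i) *For every $\mathcal D,n,\varepsilon$ and every $\delta\le1/(8k)$,*
$$\frac1{10}\Big(\frac n\kappa+\frac1\eta\Big)\ln\frac1\delta\ \le\ B^*\ \le\ 2\Big(\frac n\kappa+\frac1\eta\Big)\ln\frac1\delta .$$

(ii) *Fix $\mathcal D$. If $n\to\infty$ and $\min\{\varepsilon,\delta\}\to0$ with $\delta\le1/2$, then*
$$B^*=(1+o(1))\,\frac{n\ln(1/\delta)}\kappa .$$

## 5 Applications to Specific Feedback Types

**Numerical and ranking feedback.** By Corollary 4.3(ii), for many arms and small gaps the optimal budget is asymptotically $n\ln(1/\delta)/(c\,\varepsilon^2)$ with $c=\lim_{\varepsilon\to0}\kappa/\varepsilon^2$. Lemma 2.1(ii) gives the following values. All of them equal $1$ for $k=2$, so $c$ is the number of duels with the same gap that one query replaces.

| Feedback | $v$ | $c$ | Order of $c$ |
|---|---|---|---|
| Rewards in $[0,1]$ | $\lfloor k^2/4\rfloor/k$ | $\dfrac{k(k-1)^2}{2\lfloor k^2/4\rfloor}$ | $k$ |
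| Borda scores scaled to $[0,1]$ | $\dfrac{k(k+1)}{12(k-1)}$ | $\dfrac{6(k-1)^3}{k(k+1)}$ | $k$ |
| Unordered top $m$, $m\le k/2$ | $m(k-m)/k$ | $\dfrac{k(k-1)^2}{2m(k-m)}$ | $k^2/m$ |
| Best–worst | $1/2$ | $(k-1)^2$ | $k^2$ |
| Winner | $(k-1)/k$ | $\binom k2$ | $k^2$ |

Thus the rate $n/(k\varepsilon^2)$ is correct for bounded rewards and for Borda scores. For best–worst feedback and $\delta\le1/64$, comparison with Theorem 3.2 shows that every algorithm of CSE type exceeds the optimal budget by a factor $\Omega(k)$ in this regime.

**Winner feedback.** Here $M=1$, and Appendix D.1 shows that
$$\kappa=-(k-1)\ln(1-\varepsilon)-\ln(1+(k-1)\varepsilon),\qquad\eta=-\tfrac12\ln(1-\varepsilon^2).\tag{1}$$
The hard instances behind Theorem 3.1(i) turn out to be Plackett–Luce models. Hence, in the regime of Corollary 4.3(ii), allowing arbitrary context effects does not even change the leading constant.

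The following algorithm needs neither $\varepsilon$ nor $\delta$. It starts with a halving strategy and switches to keeping only the winner in its last round, which receives half of the budget.

> **Algorithm 2: Halve, Then Select**
>
> **Input:** budget $B$.
> **Initialization:** $\mathbb A\leftarrow[n]$, $b\leftarrow\lfloor kB/(72n)\rfloor$.
>
> 1. For $r=1,2,\dots$, while $|\mathbb A|>k$: choose $\lfloor|\mathbb A|/k\rfloor$ disjoint $k$-subsets of $\mathbb A$ and query each $rb$ times. From each, discard the $\lfloor k/2\rfloor$ arms with the fewest wins in this round.
> 2. Query a $k$-set containing $\mathbb A$ exactly $\lfloor B/2\rfloor$ times.
>
> **Output:** a most frequent winner of Step 2.

**Theorem 5.1.** *Consider winner feedback with $2\le k\le n$ and $\varepsilon\le1/2$, and let*
$$H=\frac n{k^2\varepsilon^2}+\frac n{k\varepsilon}+\frac1{\varepsilon^2}.$$
*Algorithm 2 makes at most $B$ queries and errs with probability at most $13\exp(-B/(1152H))$ on every instance with gap $\varepsilon$. For $\delta\le1/10$, we have $B^*=\Theta(H\ln(1/\delta))$ with absolute constants.*

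The possible gain over $n/(k\varepsilon^2)$ is therefore of order exactly $\min\{k,\,1/\varepsilon,\,n/k\}$. By Proposition 3.3, this gain is not available in the non-stochastic model.

For small gaps, the optimal budget has a sharp transition near $n=k^2$.

**Theorem 5.2.** *Fix $2\le k\le n$ and consider winner feedback. As $(\varepsilon,\delta)\to(0,0)$, every limit point of $\varepsilon^2B^*/\ln(1/\delta)$ lies between*
$$\max\Big\{2,\ \frac{n-1}{\binom k2}\Big\}\qquad\text{and}\qquad\max\Big\{2,\ \frac{n+2k-2}{\binom k2}\Big\}.$$
*These bounds differ by a factor of at most $1+3/\sqrt n$. For $n\le(k-1)(k-2)$ the limit equals $2$, which is also its value for a single duel ($n=k=2$).*

The gain persists for fixed confidence, even when the gap is unknown.

**Corollary 5.3.** *For winner feedback and $\delta\le1/10$, there is an algorithm that does not know the gap and returns a wrong arm with probability at most $\delta$ on every instance with a GCW. On instances with gap $\varepsilon\le1/2$, its expected number of queries is $O\big(H\ln(\ln(e/\varepsilon)/\delta)\big)$.*

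**Remark 5.4.** The results of this section on winner feedback remain true if all sets of sizes $2,\dots,k$ may be queried and satisfy the gap condition, as in Brandt et al. (2022). See Appendix D.1.

## 6 Future Work

For general domains and $1/(8k)<\delta\le1/10$, our non-asymptotic bounds may still differ by a factor $O(\ln k)$. We also do not know whether every domain admits an optimal algorithm that is given neither $\varepsilon$ nor $\delta$. Finally, the proof of Theorem 5.2 inspects all query sets at coarse precision. This is negligible only for very small gaps, and it would be useful to locate the transition for moderate gaps as well.

## A Proofs for Section 2

Throughout the appendix, $L=\ln(1/\delta)$. We first show that the optimal bets also define the hardest instances.

**Lemma A.1.** *The maximum defining $\kappa$ is attained and positive. There are distributions $P_0,P_1,\dots,P_k$ on $\mathcal D$ with a common support such that $P_0$ is permutation invariant, $P_j=P_0/\phi_j\in\mathcal H_j$, and*
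$$\sum_{j=1}^k\mathrm{KL}(P_0\|P_j)=\kappa.$$

*Proof.* Let $G(\lambda,\mathbf o)=\sum_j\ln(1+\lambda(\varepsilon-d_j(\mathbf o)))$ and $F(\lambda)=\min_{\mathbf o}G(\lambda,\mathbf o)$. For every $\mathbf o$ we have $G(0,\mathbf o)=0$ and $\partial_\lambda G(0,\mathbf o)=k\varepsilon>0$. Also, $F$ is continuous and tends to $-\infty$ as $\lambda\uparrow1/(M-\varepsilon)$. Hence $F$ has a positive maximum at an interior point $\lambda^*$.

Let $\mathcal D^*=\{\mathbf o:G(\lambda^*,\mathbf o)=\kappa\}$. The derivatives $\partial_\lambda G(\lambda^*,\mathbf o)$ for $\mathbf o\in\mathcal D^*$ are neither all positive nor all negative, since otherwise a small change of $\lambda^*$ would increase $F$. So some distribution $P_0$ on $\mathcal D^*$ satisfies $\mathbb E_{P_0}[\partial_\lambda G(\lambda^*,\mathbf o)]=0$. As $G$ is invariant under permutations of $\mathbf o$, we may symmetrize $P_0$. The $k$ summands of $\partial_\lambda G$ then have equal means, so
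$$\mathbb E_{P_0}\Big[\frac{\varepsilon-d_j}{\phi_j}\Big]=0\qquad\text{for every }j.\tag{2}$$

Since $1/\phi_j=1-\lambda^*(\varepsilon-d_j)/\phi_j$, equation (2) shows that $P_j=P_0/\phi_j$ is a probability distribution. It also shows that $\mathbb E_{P_j}[d_j]=\varepsilon$. The distribution $P_j$ is invariant under permutations fixing $j$. Therefore $\mathbb E_{P_j}[o_j-o_i]=\varepsilon$ for all $i\ne j$, and $P_j\in\mathcal H_j$. Finally,
$$\sum_j\mathrm{KL}(P_0\|P_j)=\mathbb E_{P_0}\Big[\sum_j\ln\phi_j\Big]=\kappa.\qquad\square$$

*Proof of Lemma 2.1.* (i) The average of $\phi_1(\mathbf o),\dots,\phi_k(\mathbf o)$ is $1+\lambda^*\varepsilon\in[1,2]$. This gives $u\ge1$ and, by Jensen's inequality, $\kappa\le k\ln2$. The leads sum to zero, so $d_j\ge-(k-1)M$ and
$$u\le1+\frac{\varepsilon+(k-1)M}{M-\varepsilon}=\frac{kM}{M-\varepsilon}\le2k.$$

For $P\in\mathcal H_1$ and $P'\in\mathcal H_2$, the means of $o_1-o_2\in[-1,1]$ differ by at least $2\varepsilon$. The total variation distance is thus at least $\varepsilon$, and $\rho\le\sqrt{1-\mathrm{TV}^2}\le\sqrt{1-\varepsilon^2}$. Lastly, $\eta<\infty$ because $P_1$ and $P_2$ have the same support.

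(ii) We have $d_j=\frac k{k-1}(o_j-\bar o)$, so $V:=\max_{\mathbf o}\sum_jd_j^2=k^2v/(k-1)^2$. A Taylor expansion gives, uniformly for bounded $x\ge0$,
$$\varepsilon^{-2}F(x\varepsilon)=kx-\tfrac12Vx^2+O(\varepsilon).$$
For small $\varepsilon$, this is negative at $x=3k/V$. As $F$ is concave with $F(0)=0$, it follows that $\lambda^*\le3k\varepsilon/V$. Hence $u\to1$, and $\kappa/\varepsilon^2$ tends to $\max_x(kx-Vx^2/2)=(k-1)^2/(2v)$. $\square$

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Consider an algorithm with error probability at most $\delta$. We may assume that it makes exactly $B$ queries.

**Part (i).** Let $\mathbb P^0$ be the law of a run, including the internal randomness, when every set has distribution $P_0$. For $l\in[n]$, define instance $l$ by replacing $P_0$, in each set containing $l$, with the distribution $P_j$ for the coordinate $j$ occupied by $l$. This instance has gap $\varepsilon$ and GCW $l$. Call the law of its run $\mathbb P^l$.

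A query of $Q$ contributes to $\mathrm{KL}(\mathbb P^0\|\mathbb P^l)$ only if $l\in Q$. By the chain rule and Lemma A.1,
$$\sum_{l=1}^n\mathrm{KL}(\mathbb P^0\|\mathbb P^l)=B\kappa.$$
Let $a_l$ be the probability of output $l$ under $\mathbb P^0$, and let $h$ be the binary entropy in nats. Under $\mathbb P^l$, the output differs from $l$ with probability at most $\delta$. The data processing inequality gives
$$\mathrm{KL}(\mathbb P^0\|\mathbb P^l)\ge(1-a_l)\ln\frac{1-a_l}{\delta}+a_l\ln a_l=(1-a_l)L-h(a_l).$$
Now sum over $l$, using $\sum_la_l=1$ and $\sum_lh(a_l)\le nh(1/n)\le\ln(en)$.

**Part (ii).** Let $P\in\mathcal H_1$ and $P'\in\mathcal H_2$ attain the maximum defining $\eta$. We build two instances with gap $\varepsilon$ and GCWs $1$ and $2$. Sets containing both arms have distribution $P$ in the first instance and $P'$ in the second. All other sets have the same distribution in both instances. If such a set contains one of the two arms, this distribution is chosen so that the arm leads by $\varepsilon$.

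A run can be simulated from $B$ draws of the unknown member of $\{P,P'\}$. The algorithm therefore yields a test between them, and
$$2\delta\ \ge\ \sum_{x\in\mathcal D^B}\min\{P^{\otimes B}(x),P'^{\otimes B}(x)\}.\tag{3}$$
By the Cauchy–Schwarz inequality, the right side is at least $\frac12\rho(P,P')^{2B}=\frac12e^{-2B\eta}$. $\square$

### B.2 Proof of Theorem 3.2

The first-round sets cover at least half of the arms. Hence some arm is covered with probability at least $1/2$, and we make it $i^*$.

In each $Q\ni i^*$, designate another arm as its partner. At each query, toss a coin with heads probability $\frac12+\varepsilon$. On heads, $i^*$ scores $1$ and the partner $0$. On tails, these scores are exchanged. All other arms score $\frac12$ under best–worst feedback and $0$ under winner feedback. Both instances have gap $\varepsilon$.

Let $E$ be the event that $b$ tosses show strictly more tails than heads. On $E$, arm $i^*$ is strictly last under best–worst feedback, and strictly behind its partner under winner feedback. It is discarded in both cases.

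For a fair coin, $E$ has probability at least $1/4$. Let $\Lambda$ be the likelihood ratio of the biased to the fair tosses. The Cauchy–Schwarz inequality gives
$$\tfrac1{16}\le\mathbb P(E)\,\mathbb E_{\rm fair}[1/\Lambda]=\mathbb P(E)\,(1-4\varepsilon^2)^{-b}.$$
Since $1-4\varepsilon^2\ge e^{-8\varepsilon^2}$ and $b\le B/\lfloor n/k\rfloor\le2kB/n$, we obtain $\delta\ge\frac1{32}\exp(-16k\varepsilon^2B/n)$. $\square$

### B.3 Proof of Proposition 3.3

In the reference instance, the arms of every set win in cyclic order. Put $T=\lfloor\varepsilon^{-2}\rfloor$ and $a(t)=\lfloor\varepsilon\max\{t-T,0\}\rfloor$. Instance $l$ differs from the reference only on sets containing $l$. There, query $t$ is won by $l$ whenever $a(t)>a(t-1)$, and the remaining queries are won in cyclic order.

The limit frequencies in such a set are $S_{i|Q}=(1-\varepsilon)/k+\varepsilon\mathbf 1\{i=l\}$, so the gap is $\varepsilon$. After $t$ queries, the number of wins of $i$ differs from $tS_{i|Q}$ by at most
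$$|a(t)-\varepsilon t|+1\le\varepsilon\min\{t,T\}+2\le3\sqrt t.$$
In the other sets the difference is at most $1$. Thus all $n$ instances are admissible.

Fix the internal randomness of the algorithm. On the reference instance, at most $B/(T+1)\le B\varepsilon^2$ sets are queried more than $T$ times. If $l$ lies in none of them, the run on instance $l$ equals the reference run. So the output is correct on at most $kB\varepsilon^2+1$ of the $n$ instances. Averaging over the randomness gives $(1-\delta)n\le kB\varepsilon^2+1$. $\square$

## C Proofs for Section 4

### C.1 Proof of Theorem 4.2

**Budget.** A wealth is updated only while it is below $1/\alpha$, so $W_i\le u/\alpha$ at all times. Each query in Step 1 increases $\sum_{i=1}^n\ln W_i$ by at least $\kappa$. The sum starts at zero, so Step 1 makes at most $n\ln(u/\alpha)/\kappa$ queries.

**Correctness.** For every $Q\ni i^*$ we have $\mathbb E_{\nu_Q}[d_{i^*}]\ge\varepsilon$, and hence $\mathbb E_{\nu_Q}[\phi_{i^*}]\le1$. So $W_{i^*}$ is a nonnegative supermartingale starting at $1$. By the inequality of Ville (1939), it ever reaches $1/\alpha$ with probability at most $\alpha$.

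If it does not, the final set contains $i^*$ and its distribution lies in $\mathcal H_{i^*}$. By symmetry, every pair $\mathcal H_i,\mathcal H_j$ has maximal affinity $e^{-\eta}$. By Lemma 4.1, $i^*$ loses each of its $k-1$ tests with probability at most $\beta/k$. If it wins all of them, it is the only arm to do so. $\square$

### C.2 Proof of Corollary 4.3

(i) Take $\alpha=\beta=\delta/2$. From $L\ge\ln(8k)$ we get $\ln(u/\alpha)\le2L-\ln2$ and $\ln(k/\beta)\le2L$. The rounding in Theorem 4.2 is absorbed by $n\ln2/\kappa\ge1$. This proves the upper bound.

For the lower bound, use $\ln(en)\le(n-1)\ln(2e)$ and $L\ge\ln16$. Theorem 3.1 then gives $6B^*\ge nL/\kappa$ and $4B^*\ge L/\eta$. Add these inequalities.

(ii) By Lemma 2.1, both $\kappa$ and $\kappa/\eta$ are bounded uniformly in $\varepsilon$. Take $\alpha=\delta(1-1/n)$ and $\beta=\delta/n$. Since $L\ge\ln2$, Theorems 3.1 and 4.2 give
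$$1-O\Big(\frac{\ln n}n\Big)\le\frac{\kappa B^*}{nL}\le1+\frac{\ln u}L+O\Big(\frac{\ln n}n\Big).$$
Finally, $\ln u/L\to0$, because $u\le2k$ always and $u\to1$ as $\varepsilon\to0$. $\square$

## D Proofs for Section 5

### D.1 Preliminaries on Winner Feedback

**Proof of (1).** For unit vectors, the concave function $G(\cdot,\mathbf o)$ does not depend on $\mathbf o$. It equals
$$\ln\big(1-\lambda(1-\varepsilon)\big)+(k-1)\ln\Big(1+\lambda\,\frac{1+(k-1)\varepsilon}{k-1}\Big).$$
Its derivative vanishes at $\lambda^*=\frac{(k-1)\varepsilon}{(1-\varepsilon)(1+(k-1)\varepsilon)}$. There, the factor $\phi_j$ is $1/(1+(k-1)\varepsilon)$ for the winner and $1/(1-\varepsilon)$ for the other arms. This gives $\kappa$. As $P_0$ is uniform, instance $l$ of Appendix B.1 is the Plackett–Luce model with weight $1+(k-1)\varepsilon$ for $l$ and $1-\varepsilon$ for all other arms.

The lower bound on $\eta$ in Lemma 2.1 is attained by the winning probabilities
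$$P=\big(\tfrac{1+\varepsilon}2,\tfrac{1-\varepsilon}2,0,\dots,0\big),\qquad P'=\big(\tfrac{1-\varepsilon}2,\tfrac{1+\varepsilon}2,0,\dots,0\big).\tag{4}$$
This proves (1). Differentiating (1) yields
$$\kappa=\int_0^\varepsilon\frac{k(k-1)x}{(1-x)(1+(k-1)x)}\,dx,\tag{5}$$
where the integrand increases in both $x$ and $k$.

**Proof of Remark 5.4.** Our algorithms use only sets of size $k$, so the upper bounds persist. In Part (i) of Appendix B.1, use for each set size the corresponding distributions of Lemma A.1. By (5), each query still contributes at most $\kappa$. In Part (ii), use (4) for every set containing both arms, whatever its size. Then (3) is unchanged. All lower bounds in Theorems 5.1 and 5.2 follow from these two arguments.

**Two tail bounds.** Query a set $t$ times. Let $p_j$ be the winning probabilities, $N_j$ the numbers of wins and $\hat p_j=N_j/t$. If $p_i\ge p_j+\varepsilon$, then
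$$(\sqrt{p_i}-\sqrt{p_j})^2\ge\frac{\varepsilon^2}{(\sqrt{p_j+\varepsilon}+\sqrt{p_j})^2}\ge\frac{\varepsilon^2}{4p_j+2\varepsilon}.\tag{6}$$
For $z\ge1$, Markov's inequality gives $\mathbb P(N_j\ge N_i)\le(1-p_i-p_j+p_jz+p_i/z)^t$. The infimum of the base over $z$ is $1-(\sqrt{p_i}-\sqrt{p_j})^2$. Hence
$$\mathbb P(N_j\ge N_i)\le\exp\Big(-\frac{t\varepsilon^2}{4p_j+2\varepsilon}\Big)\le e^{-t\varepsilon^2/2},\tag{7}$$
where the last step uses $2p_j+\varepsilon\le p_i+p_j\le1$.

Next, an empirical distribution function deviates from the true one by $y$ or more with probability at most $2e^{-2ty^2}$ (Massart, 1990). Each $\hat p_j-p_j$ is a difference of two such deviations, so
$$\mathbb P\big(\max\nolimits_j|\hat p_j-p_j|\ge x\big)\le2e^{-tx^2/2}.\tag{8}$$

We call an arm *light* in a set if $p_j\le4/k$, and we put $g=\varepsilon^2/(16/k+2\varepsilon)$. Note that $g\le1/4$ and $n/(kg)\le16H$.

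### D.2 Proof of Theorem 5.1

**Step 1: Budget.** A round with $m$ active arms discards $\lfloor m/k\rfloor\lfloor k/2\rfloor\ge m/6$ of them. The halving rounds therefore use at most
$$\frac{nb}k\sum_{r\ge1}r\Big(\frac56\Big)^{r-1}=\frac{36nb}k\le\frac B2$$
queries.

**Step 2: Error probability.** Condition on the past, and suppose that $i^*$ is in one of the sets of round $r$. If it is discarded, at least $k/2$ other arms of this set have at least as many wins. Fewer than $k/4$ arms of the set are not light. Hence at least $k/4$ light arms have at least as many wins as $i^*$.

By (7), each light arm other than $i^*$ does so with probability at most $e^{-rbg}$. By Markov's inequality, $i^*$ is discarded in round $r$ with probability at most $4e^{-rbg}$. If $i^*$ survives, (8) with $x=\varepsilon/2$ bounds the error of the last step by $2\exp(-\lfloor B/2\rfloor\varepsilon^2/8)$.

Put $y=\exp\big(\frac14-\frac B{1152H}\big)$. We have
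$$bg\ge\frac{kgB}{72n}-g\ge\frac B{1152H}-\frac14,\qquad\Big\lfloor\frac B2\Big\rfloor\frac{\varepsilon^2}8\ge\frac B{16H}-\frac1{64}.$$
For $y\le1/2$, the total error is thus at most $4y/(1-y)+2y\le10y$. For $y>1/2$, the bound $10y$ is trivial. Since $10e^{1/4}<13$, the error bound follows, and $B^*\le\lceil1152H\ln(13/\delta)\rceil$.

**Step 3: Lower bound.** For $\varepsilon\le1/2$, (5) gives $\kappa\le2k(k-1)\varepsilon^2/(1+(k-1)\varepsilon)$, and (1) gives $\eta\le\varepsilon^2$. Hence $n/\kappa+1/\eta\ge H/2$.

For $\delta\le1/10$ we have $L-\ln(2e)\ge L/4$ and $L-\ln4\ge L/3$. Theorem 3.1 yields $8B^*\ge nL/\kappa$ and $6B^*\ge L/\eta$. Therefore $B^*\ge HL/28$. $\square$

### D.3 Proof of Theorem 5.2

**Step 1: Lower bound.** Since $\kappa/\varepsilon^2\to\binom k2$, Theorem 3.1(i) gives the bound $(n-1)/\binom k2$.

For the bound $2$, apply (3) to the pair (4). Let $Z$ be a sum of $B$ independent uniform signs. By Jensen's inequality and $\mathbb E|Z|\le\sqrt B$,
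$$2\delta\ge(1-\varepsilon^2)^{B/2}\,\mathbb E\big[e^{-|Z|\operatorname{artanh}\varepsilon}\big]\ge(1-\varepsilon^2)^{B/2}e^{-\sqrt B\operatorname{artanh}\varepsilon}.$$
Thus $L-\ln2\le(1+o(1))\big(B\varepsilon^2/2+\sqrt{B\varepsilon^2}\big)$. As $L\to\infty$, this implies $B\varepsilon^2\ge(2-o(1))L$.

**Step 2: Upper bound.** Fix $\zeta>0$. Query every $k$-set often enough that, with probability at least $1-\delta/3$, all winning probabilities are estimated to within $\zeta$. By (8), this takes $O_{n,k,\zeta}(L)=o(L/\varepsilon^2)$ queries.

Let $C$ consist of the arms whose estimate is within $2\zeta$ of the largest estimate in every set containing them. If all estimates are accurate, then $i^*\in C$. We continue with fresh queries.

- If $|C|\le k$, query a $k$-set containing $C$ exactly $\lceil2\varepsilon^{-2}\ln(3k/\delta)\rceil$ times.
- If $|C|>k$, run Step 1 of Algorithm 1 on $C$ with $\alpha=\delta/3$. Extend the survivors to a $k$-set $Q\subseteq C$, and query it $\lceil(4/k+12\zeta+2\varepsilon)\varepsilon^{-2}\ln(3k/\delta)\rceil$ times.

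Return a most frequent winner of these last queries.

In the second case, the initial estimates for $Q$ sum to one and lie within $2\zeta$ of each other. If they are accurate, every winning probability in $Q$ is at most $1/k+3\zeta$. So in both cases, (7) and a union bound show that the last step errs with probability at most $\delta/3$. The total error is at most $\delta$.

The budget is at most
$$\Big(\max\Big\{2,\ \frac n{\binom k2}+\frac4k+12\zeta\Big\}+o(1)\Big)\frac L{\varepsilon^2}.$$
Now let $\zeta\to0$ and note that $4/k=(2k-2)/\binom k2$.

**Step 3: Remaining claims.** For $n=k=2$, only the first case occurs, so the limit is $2$. The inequality $n+2k-2\le k(k-1)$ is equivalent to $n\le(k-1)(k-2)$. The ratio of the two bounds is at most
$$1+\frac{2k-1}{\max\{k(k-1),\,n-1\}}\le1+\frac{2k-1}{\sqrt{k(k-1)(n-1)}}\le1+\frac3{\sqrt n}.\qquad\square$$

### D.4 Proof of Corollary 5.3

**Step 1: A verification procedure.** Given a candidate $c$ and parameters $\varepsilon\le1/2$ and $\delta\le1/10$, consider for an arm $j$ the convex sets
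$$\mathcal P=\{p:\ p_c\ge p_j+\varepsilon,\ p_j\le4/k\},\qquad\mathcal P'=\{q:\ q_c\le q_j\}.$$
By (6), any $p\in\mathcal P$ and $q\in\mathcal P'$ satisfy $(\sqrt{p_c}-\sqrt{q_c})-(\sqrt{p_j}-\sqrt{q_j})\ge\sqrt g$. Hence
$$\rho(p,q)=1-\tfrac12\|\sqrt p-\sqrt q\|_2^2\le1-g/4.$$
Put $b=\lceil4\ln(16/\delta)/g\rceil$. Lemma 4.1 gives a test on $rb$ draws with error at most $(\delta/16)^r$.

Start with $\mathbb A=[n]\setminus\{c\}$. In rounds $r=1,2,\dots$, while $|\mathbb A|\ge k-1$, do the following.

1. Choose as many disjoint $(k-1)$-subsets of $\mathbb A$ as possible. Add $c$ to each and query it $rb$ times.
2. Remove every arm $j$ whose test decides for $\mathcal P$.
3. Reject $c$ if fewer than a quarter of the tested arms were removed.

At the end, query a $k$-set containing $\mathbb A\cup\{c\}$ exactly $\lceil32\varepsilon^{-2}\ln(4/\delta)\rceil$ times. Accept if and only if $\hat p_c\ge\hat p_j+\varepsilon/2$ for all other arms $j$ in this set.

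**Step 2: Its guarantees.** Each round tests at least half of $\mathbb A$, so a round without rejection removes at least an eighth of $\mathbb A$. The rounds thus cost at most $64bn/(k-1)$ queries, and the whole procedure costs $O(HL)$. By (8), the final estimates all have error less than $\varepsilon/4$, except with probability $\delta/2$.

Suppose the instance has a GCW $i^*\ne c$. Acceptance requires that $i^*$ is removed or that the final estimates are inaccurate. This has probability at most $\sum_r(\delta/16)^r+\delta/2\le\delta$.

Suppose instead that $c=i^*$ and the instance has gap $\varepsilon$. In each set, at least half of the $k-1$ tested arms have $p_j\le2/(k-1)\le4/k$. Rejection in round $r$ therefore requires more than a quarter of the tested arms to be light and not removed. By Markov's inequality, this has probability at most $4(\delta/16)^r$. Summing over $r$ and adding $\delta/2$ shows that $c$ is accepted with probability at least $1-\delta$.

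**Step 3: Doubling.** For $m=1,2,\dots$, put $\varepsilon_m=2^{-m}$ and $\delta_m=\delta/(2m^2)$. In stage $m$, run Algorithm 2 with the budget that Theorem 5.1 provides for $(\varepsilon_m,\delta_m)$. Verify its output with the same parameters, and stop upon acceptance. A wrong arm is accepted with probability at most $\sum_m\delta_m\le\delta$.

Stage $m$ costs $O(H(\varepsilon_m)\ln(1/\delta_m))$, where $H(\cdot)$ denotes $H$ as a function of the gap. Moreover, $2H(\varepsilon_m)\le H(\varepsilon_{m+1})\le4H(\varepsilon_m)$. Every stage $m\ge m_0=\lceil\log_2(1/\varepsilon)\rceil$ fails to stop with conditional probability at most $2\delta_m\le1/10$. The expected costs therefore decay geometrically on both sides of $m_0$, and their sum is $O(H\ln(m_0/\delta))$. $\square$
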